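# Optimal Prefetching via Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prefetcher tries to bring pages into cache before they are requested. Vitter and Krishnan proved that a prefetcher derived from the Ziv-Lempel compressor attains, in the limit, the optimal fault rate of every Markov source. We give a short proof of their theorem that uses neither entropy nor coding. We regard the prefetcher's own model as a source of page accesses. On that source the prefetcher is optimal by construction, so a rival beats it by a fixed margin only with exponentially small probability. No Markov source makes any sequence more likely than this model does by more than a subexponential factor, so the same conclusion holds for every Markov source. Convergence in expectation, convergence almost everywhere, and optimality against the best automaton in hindsight all follow.

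## 1 Introduction

A program that requests a page missing from its cache incurs a *page fault* and must wait for slow memory. When there is idle time between requests, the system can guess what will be needed and load it early. This is *prefetching*. In the model studied here the whole cache can be refilled before each access, so the problem is to name $k$ pages that are likely to include the next one.

Vitter and Krishnan [ViK] proposed to make these guesses from the parse tree of the Ziv-Lempel compressor [ZiL]. They showed that, on any Markov source, their prefetcher does as well in the limit as one that knows the source. Their proof first shows that the compressor competes with all probabilistic automata, using arithmetic coding, an extremal bound on trees, and a recursive stripping of leaves. It then converts excess code length into excess faults through the Kullback-Leibler divergence.

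Both halves can be shortened with known tools. The shortest route we know in the literature begins with Ziv's inequality [CoT, PWZ], which sorts the phrases of the parse by length and state. Its error term is controlled by a maximum-entropy estimate and a bound on the number of phrases. The route continues with the chain rule for divergence and the inequalities of Pinsker and Jensen [MeF, Hut]. Sudan and Xiang [SuX] and Sagan and Weissman [SaW] give recent treatments of the compression half. Frey, Manton, and Zhu [FMZ] extend the second half to high-probability bounds that depend polynomially on the inverse failure probability. The worst-case theorems of [FMG, KrV] concern different, randomized prediction rules.

In this paper we analyze the original prefetcher without ever comparing its probability estimates to the true ones. We count its faults on the source defined by its own model, where it is trivially optimal. We then transfer the result to the real source by comparing two factorials. The argument needs no entropy, divergence, or Pinsker inequality, and no estimate of the total number of phrases.

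Several ingredients are borrowed. The Ziv-Lempel probability model and its telescoping product come from [Lan, FMG], and the model is studied as a source in [SaW, SDH]. Theorem 4 is a known consequence of Ziv's inequality. Our proof of it combines the idea of permuting phrases (see [Mer]) with a weighting of words like that of Kieffer and Yang [KiY]. Lemma 3 is the Azuma-Hoeffding inequality [Azu, Hoe], and martingale proofs that greedy decisions are optimal appear in [Alg]. Change of measure is a standard large-deviations device, and Ryabko and Hutter [RyH] use subexponential domination to study convergence of predicted probabilities. Our contribution is the proof as a whole, and especially the step of applying concentration under the prefetcher's model.

Section 2 states the results. Section 3 describes the prefetcher and its source, and Section 4 contains the main proof. Section 5 applies the same argument to $m$th order sources.

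## 2 Source Models and Main Results

Let $A$ be a set of $\alpha\ge2$ pages, and let $k\le\alpha$ be the cache size. We write $\lambda$ for the empty word and $|x|$ for the length of a word $x$.

**Definition 1** A *source* $R$ assigns to every finite history a probability distribution for the next page. We write $R(x)$ for the probability that its output begins with $x$. A *Markov source* $M$ has $s$ states, one of which is the start state. In state $z$ it emits page $a$ with probability $p(z,a)$ and moves to state $g(z,a)$. We write $M_z$ for the same source started at $z$. The source is *ergodic* if its chain of states is irreducible and aperiodic.

**Definition 2** An *online prefetcher* $B$ chooses $k$ pages before each access, using the history and possibly random bits independent of the source. Its *fault rate* $\mathit{Fault}_{B,n}$ is the fraction of the first $n$ accesses that fall outside the chosen set. A prefetcher is *greedy for* $R$ if after every history it chooses $k$ pages that are most probable under $R$.

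The history determines the state of a Markov source. Thus a prefetcher that holds a fixed set of $k$ most probable pages for each state is greedy for $M$. As in [ViK], we call this prefetcher $M$ too, and we put
$$F_M(n)=E(\mathit{Fault}_{M,n}),\qquad F_M=\lim_{n\to\infty}F_M(n).$$
The limit exists because the Cesàro averages of the powers of a stochastic matrix converge. A greedy choice minimizes the conditional probability of each fault, so no online prefetcher has expected fault rate below $F_M(n)$.

Let $\mathcal P$ be the Ziv-Lempel prefetcher described in Section 3. Let $\mathcal P_n$ be the finite-dictionary version, which restarts after every $n$ accesses. The two agree on the first $n$ accesses.

**Theorem 1** *There are numbers $\epsilon_n=O\big(\sqrt{\ln\ln n/\ln n}\,\big)$, depending only on $n$, $s$, and $\alpha$, such that the following hold for every Markov source $M$ with $s$ states.*

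*(a) We have $F_M(n)\le E(\mathit{Fault}_{\mathcal P,n})\le F_M(n)+\epsilon_n$. In particular, the expected fault rate of $\mathcal P$ tends to $F_M$.*

*(b) If $M$ is ergodic, then for each fixed $n$ the fault rate of $\mathcal P_n$ converges almost surely to its expected fault rate on one block begun in the steady state. This limit lies between $F_M$ and $F_M+\epsilon_n$.*

*(c) Almost surely $\mathit{Fault}_{\mathcal P,n}-\mathit{Fault}_{M,n}\to0$. If $M$ is ergodic, then almost surely $\mathit{Fault}_{\mathcal P,n}\to F_M$.*

Parts (a) and (b) are the main theorem of [ViK], in the detailed forms of their Theorems 5 and 6. Part (c) covers the prefetcher that never restarts.

The second theorem of [ViK] lets the competitor be chosen after the sequence is known. An automaton, used as a prefetcher, holds a fixed set of $k$ pages in each of its states.

**Theorem 2** *Let $M$ be an ergodic Markov source with $s$ states, and fix $t\ge s$. Let $F_\sigma(\ell)$ be the least fault rate of any automaton with at most $t$ states on the first $\ell$ accesses of $\sigma$. Then $F_\sigma(\ell)\to F_M$ for almost all $\sigma$. Hence, almost surely, $\mathit{Fault}_{\mathcal P_n,\ell}-F_\sigma(\ell)$ tends to a constant in $[0,\epsilon_n]$, and $\mathit{Fault}_{\mathcal P,\ell}-F_\sigma(\ell)\to0$.*

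Since $\epsilon_n$ does not depend on the start state, conditioning on that state gives the following.

**Corollary 1** *Theorems 1 and 2 remain true if the start state is random and is revealed to the prefetcher $M$. In particular they hold for stationary sources.*

In an *$m$th order* source, the state consists of the last $m$ pages and is known to the prefetcher. For this model, let $\mathcal M$ be the prefetcher that fetches the $k$ pages seen most often so far in the current state. Vitter and Krishnan state that it converges exponentially fast. We prove this in the sense of a tail bound.

**Theorem 3** *For every $m$th order Markov source $M$ and every $\epsilon>0$,*
$$\Pr\big(\mathit{Fault}_{\mathcal M,n}\ge \mathit{Fault}_{M,n}+\epsilon\big)\le (n+1)^{(\alpha-1)\alpha^m}e^{-\epsilon^2n/2}.$$

## 3 A Source Based on Ziv-Lempel

The Ziv-Lempel algorithm cuts the access sequence into *phrases* $x_1,x_2,\ldots$. While the $j$th phrase is being read, the *dictionary* consists of the $j$ words $\lambda,x_1,\ldots,x_{j-1}$. The phrase is finished as soon as it is no longer a dictionary word. Thus the finished phrases are distinct, and only the last phrase of a finite sequence can be unfinished.

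Let $N(x)$ be the number of dictionary words that have $x$ as a prefix, counting $x$ itself if it is one. Let $v$ be the part of the current phrase read so far, which is a dictionary word. The prefetcher $\mathcal P$ fetches $k$ pages $a$ with the largest counts $N(va)$. This is the rule of [ViK], whose estimated probabilities at node $v$ are proportional to these counts. Ties may be broken by any online rule. In particular, all counts are zero at a leaf of the parse tree, so the random choice made there in [ViK] is allowed. The prefetcher $\mathcal P_n$ runs a new copy of $\mathcal P$, with fresh random bits, on each block.

We now turn the counts into a source. Put
$$W(x)=1+(\alpha-1)N(x).$$
A dictionary word $v$ satisfies $N(v)=1+\sum_aN(va)$, so
$$\sum_{a\in A}W(va)=\alpha+(\alpha-1)(N(v)-1)=W(v).$$
We can therefore define the *Ziv-Lempel source* $Q$, which emits page $a$ with probability $W(va)/W(v)$. Since $W$ increases with $N$, **the prefetcher $\mathcal P$ is greedy for $Q$.**

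**Example 1** Let $A=\{a,b\}$. The sequence $ababaaaba$ is parsed as $(a)(b)(ab)(aa)(aba)$. During the fifth phrase we have $W(\lambda)=6$, $W(a)=4$, $W(ab)=2$, and $W(aba)=1$. The source $Q$ emits that phrase with probability $\frac46\cdot\frac24\cdot\frac12=\frac16$. □

## 4 Analysis of the Prefetcher

Section 4.1 shows that no sequence is much more likely under $M$ than under $Q$. Section 4.2 bounds the faults of $\mathcal P$ under $Q$ and carries the bound over to $M$.

### 4.1 Bounds on Probability

**Theorem 4** *There are positive numbers $\delta_n=O(\ln\ln n/\ln n)$, depending only on $n$, $s$, and $\alpha$, such that every Markov source $M$ with $s$ states and every $\sigma\in A^n$ satisfy*
$$M(\sigma)\le e^{\delta_nn}\,Q(\sigma).$$

We bound $Q(\sigma)$ from below and $M(\sigma)$ from above by expressions of the same form.

**Lemma 1** *If $\sigma$ has $c$ phrases, including any unfinished one, then*
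$$Q(\sigma)\ge\frac1{\alpha^c\,c!}.$$

*Proof:* The dictionary does not change during the $j$th phrase. The probabilities of that phrase's pages therefore telescope to $W(x_j)/W(\lambda)$. Here $W(x_j)\ge1$ and $W(\lambda)=1+(\alpha-1)j\le\alpha j$. □

Choose $\gamma>0$ and an integer $L\ge1$ such that
$$s\sum_{\ell\ge L}e^{-\gamma\ell}\le\frac1\alpha, \tag{1}$$
and call a word *long* if its length is at least $L$.

**Lemma 2** *If $\sigma\in A^n$ has $d$ finished long phrases, then*
$$M(\sigma)\le\frac{e^{\gamma n}}{\alpha^d\,d!}.$$

*Proof:* Give each word $x$ the weight $w(x)=e^{-\gamma|x|}\sum_zM_z(x)$. The words of length $\ell$ have total weight $se^{-\gamma\ell}$. By (1), the long words have total weight at most $1/\alpha$.

The probability $M(\sigma)$ has one factor $M_z(x)\le1$ for each phrase $x$, where $z$ is the state in which that phrase begins. Keeping only the finished long phrases $y_1,\ldots,y_d$, we get
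$$e^{-\gamma n}M(\sigma)\;\le\; w(y_1)\cdots w(y_d)\;\le\;\frac1{d!}\Big(\sum_{x\text{ long}}w(x)\Big)^{d}\;\le\;\frac1{\alpha^d\,d!}.$$
The middle inequality holds because the $y_i$ are distinct, so their $d!$ orderings are different terms in the expansion of the power. □

*Proof of Theorem 4:* Fewer than $\alpha^L$ words are not long, and at most one phrase is unfinished. Hence $c-d\le\alpha^L$. Since $c\le n$, the two lemmas give
$$\frac{M(\sigma)}{Q(\sigma)}\le e^{\gamma n}\,\frac{\alpha^c\,c!}{\alpha^d\,d!}\le e^{\gamma n}(\alpha n)^{\alpha^L}. \tag{2}$$
Every $\gamma>0$ satisfies (1) for some $L$, so the ratio is $e^{o(n)}$. This is all that convergence requires.

For the stated rate, take $L=1+\lfloor\frac12\log_\alpha n\rfloor$ and $\gamma=\ln(2\alpha sL)/L$. Then $se^{-\gamma L}=1/(2\alpha L)$ and $1/(1-e^{-\gamma})\le1+1/\gamma\le2L$, so (1) holds. By (2) we may take $\delta_n=\gamma+\alpha\ln(\alpha n)/\sqrt n$. □

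### 4.2 Bounds on Fault Rate

The next inequality is the core of Theorem 1.

**Theorem 5** *Let the accesses come from a Markov source with $s$ states. For every online prefetcher $B$ and every $\epsilon>0$,*
$$\Pr\big(\mathit{Fault}_{\mathcal P,n}\ge \mathit{Fault}_{B,n}+\epsilon\big)\le e^{\delta_nn}\,e^{-\epsilon^2n/2}.$$

To prove it, we need to know that a greedy prefetcher is rarely beaten on its own source.

**Lemma 3** *Let the accesses come from any source $R$, and let $G$ be greedy for $R$. For every online prefetcher $B$ and every $\epsilon>0$,*
$$\Pr\big(\mathit{Fault}_{G,n}\ge \mathit{Fault}_{B,n}+\epsilon\big)\le e^{-\epsilon^2n/2}.$$

*Proof:* We may fix the random bits of both prefetchers. Let $D_i\in\{-1,0,1\}$ be the number of faults of $G$ minus that of $B$ at access $i$. Since $G$ is greedy, $D_i$ has nonpositive mean given the earlier accesses. Also $e^{\epsilon D_i}\le\cosh\epsilon+D_i\sinh\epsilon$, so the conditional mean of $e^{\epsilon D_i}$ is at most $\cosh\epsilon\le e^{\epsilon^2/2}$. By induction, $E(e^{\epsilon(D_1+\cdots+D_n)})\le e^{\epsilon^2n/2}$. Markov's inequality now gives $\Pr(D_1+\cdots+D_n\ge\epsilon n)\le e^{-\epsilon^2n/2}$. □

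*Proof of Theorem 5:* Fix the random bits, so that the event in question is a subset of $A^n$. Since $\mathcal P$ is greedy for $Q$, Lemma 3 shows that this set has probability at most $e^{-\epsilon^2n/2}$ under $Q$. By Theorem 4, its probability under $M$ is at most $e^{\delta_nn}$ times as large. Average over the random bits. □

For ergodic sources we use, as [ViK] does, the strong law for Markov chains [Nor, Theorem 1.10.2]. It says that along a finite irreducible chain, from any start, the time average of a function converges almost surely to its mean under the stationary distribution.

*Proof of Theorem 1:* (a) The lower bound holds for all online prefetchers. For the upper bound, put $\eta_n=\sqrt{2\delta_n+4(\ln n)/n}$. Theorem 5 with $B=M$ gives
$$\Pr\big(\mathit{Fault}_{\mathcal P,n}\ge \mathit{Fault}_{M,n}+\eta_n\big)\le n^{-2}. \tag{3}$$
Fault rates lie in $[0,1]$, so we may take $\epsilon_n=\eta_n+n^{-2}$.

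(b) Let $\pi$ be the stationary distribution of the states, and let $B$ be either $\mathcal P_n$ or $M$. For each block of $n$ accesses, record the source's initial state $z$, the number $f$ of faults of $B$, and the source's final state $z'$. Write $\Pr_z$ and $E_z$ for probability and expectation over a block begun at $z$.

The records form a Markov chain on the finitely many triples with $\Pr_z(f,z')>0$. This chain is irreducible, because the $n$-step chain of an irreducible aperiodic chain is irreducible. Its stationary distribution is $\pi(z)\Pr_z(f,z')$. An unfinished block contributes at most $n$ faults, so the strong law gives, almost surely,
$$\lim_{\ell\to\infty}\mathit{Fault}_{B,\ell}=\sum_z\pi(z)\,E_z(\mathit{Fault}_{B,n}). \tag{4}$$
For $B=M$ this constant equals $F_M$, by bounded convergence. Applying (a) to each $M_z$ shows that the constant for $B=\mathcal P_n$ lies between $F_M$ and $F_M+\epsilon_n$.

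(c) By (3) and the Borel-Cantelli lemma, almost surely $\limsup_n(\mathit{Fault}_{\mathcal P,n}-\mathit{Fault}_{M,n})\le0$. In the other direction, apply Lemma 3 to the source $M$ and its greedy prefetcher, with $\epsilon=\sqrt{4(\ln n)/n}$. The Borel-Cantelli lemma shows that every online prefetcher $B$ almost surely satisfies
$$\liminf_{n\to\infty}\,(\mathit{Fault}_{B,n}-\mathit{Fault}_{M,n})\ge0. \tag{5}$$
Taking $B=\mathcal P$ proves the first claim. The second follows from (4) with $B=M$. □

*Proof of Theorem 2:* As a prefetcher, an automaton with at most $t$ states is specified by a start state, a next-state function, and a set of $k$ pages for each state. There are finitely many such choices. Each satisfies (5), and $M$ is one of them. Hence $F_\sigma(\ell)-\mathit{Fault}_{M,\ell}\to0$ almost surely, and (4) gives $F_\sigma(\ell)\to F_M$. The remaining claims follow from Theorem 1. □

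## 5 The $m$th order Markov Source Model

The same argument handles $\mathcal M$, with Laplace's rule of succession in place of $Q$.

*Proof of Theorem 3:* Let $R$ be the source that emits page $a$ with probability proportional to one plus the number of earlier accesses to $a$ from the current state. The prefetcher $\mathcal M$ is greedy for $R$.

Suppose that $\sigma\in A^n$ makes $u$ accesses from state $z$, of which $u_a$ are to page $a$. These accesses contribute the factor
$$\frac{(\alpha-1)!\,\prod_au_a!}{(u+\alpha-1)!}$$
to $R(\sigma)$. To $M(\sigma)$ they contribute $\prod_ap(z,a)^{u_a}$, which is at most $(\prod_au_a!)/u!$ by the multinomial theorem. The second factor divided by the first is at most $\binom{u+\alpha-1}{\alpha-1}\le(n+1)^{\alpha-1}$. Multiplying over the $\alpha^m$ states gives
$$M(\sigma)\le(n+1)^{(\alpha-1)\alpha^m}R(\sigma).$$
Now apply Lemma 3 under $R$ and change measure, as in the proof of Theorem 5. □

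## 6 Conclusions

We have derived the optimality of the Ziv-Lempel prefetcher from two facts: it is greedy for a source of its own, and that source dominates every Markov source up to a subexponential factor. Any other prefetcher with these two properties obeys a bound like that of Theorem 5, by the same proof.

The comparison with the optimal prefetcher did not use ergodicity, which served only to show that the fault rates converge to constants. We have not tried to optimize $\delta_n$. Any sharper bound in Theorem 4 carries over directly to the fault rate.
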